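\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\co}{co}

\title{Lax-Oleinik-type formulas for certain non-separable optimal control problems, with a sharp criterion for quadratic running costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control problems with state-dependent running costs rarely have solution formulas that are usable in high dimension. Chen, Darbon and Meng found one for quadratic costs and velocity constraints that decouple into scalar problems after a linear change of variables. We extend their result to coupled problems, using a Lax-Oleinik-type formula whose kernel is the time integral of a static minimum. For a positive definite quadratic running cost and velocities in a convex body of $\R^n$, we prove that this formula is exact for all initial costs if and only if the body is a polytope satisfying a finite condition on pairs of faces. Optimal trajectories then have at most $2n+1$ segments. For centrally symmetric bodies we list all such problems. They are products of a box, whose cost matrix is diagonally dominant in a weighted sense, and of $\ell^1$ balls, whose cost matrices are diagonal. For the listed problems the kernel is computed exactly in $O(n^3)$ arithmetic operations. On the same velocity sets, the formula also holds for a class of non-quadratic running costs, which may be nonsmooth or nonconvex.
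\end{abstract}

\section{Introduction}

In trajectory planning, multi-agent coordination and scheduling, one often has to keep the state of a system in a favorable region while its rate of change is limited. A basic model with time horizon $t>0$ is
\begin{equation}\label{eq:oc}
V(x,t)=\min\Big\{\int_0^t\ell(\eta(s))\,ds+\Phi(\eta(0)) :\ \dot\eta(s)\in C\text{ a.e.},\ \eta(t)=x\Big\},
\end{equation}
where $C\subset\R^n$ is the set of velocities, $\ell$ is the running cost and $\Phi$ is the initial cost. With $K(p)=\max_{v\in C}\ip pv$, the associated Hamilton-Jacobi partial differential equation (HJ PDE) is
\begin{equation}\label{eq:hj}
\frac{\partial V}{\partial t}+K(\nabla_xV)-\ell(x)=0\quad\text{in }\R^n\times(0,\infty),\qquad V(\cdot,0)=\Phi .
\end{equation}

Grids for \eqref{eq:hj} grow exponentially with $n$. The classical Hopf and Lax-Oleinik formulas avoid grids \cite{DO}, but they require a Hamiltonian that does not depend on $x$. The generalized Lax formula of Lee and Tomlin \cite{LT} (see also \cite{KY}) allows such dependence, but it is still a minimization over trajectories and is discretized in time.

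The closest result to ours is due to Chen, Darbon and Meng \cite{CDM}. They reduce \eqref{eq:oc} to a minimization over $\R^n$ when
\begin{equation}\label{eq:cdm}
\ell(z)=\tfrac12\|z-v_0\|_M^2,\qquad M=PP^T,\qquad C=(P^T)^{-1}\prod_{i=1}^n[-b_i,a_i],
\end{equation}
where $\|z\|_M^2=\ip z{Mz}$, $P$ is invertible and $a_i,b_i>0$. The same matrix $P$ appears in the cost and in the constraint. In the coordinates $P^T(z-v_0)$, the problem with fixed endpoints therefore splits into $n$ scalar problems. This excludes agents that interact through the running cost, and it excludes three or more agents sharing a speed budget $\sum_i|\dot\eta_i|\le1$.

In this paper, we remove the separability assumption. We start from an observation in \cite{CDM}: their scalar optimal trajectory has the least running cost at every instant. In any dimension, this property leads to the formula
\begin{equation}\label{eq:lo}
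V(x,t)=\inf_{u\in x-tC}\Big\{\Phi(u)+\int_0^t\ \min_{z\in(u+sC)\cap(x-(t-s)C)}\ell(z)\ ds\Big\}.
\end{equation}
The right-hand side is always a lower bound for $V$. The difficulty is to decide when the static minimizers form a feasible trajectory. We prove the following.
\begin{itemize}
\item For positive definite quadratic costs and arbitrary convex bodies $C$, we give a necessary and sufficient condition for \eqref{eq:lo} to hold for all initial costs (Theorem~\ref{thm:main}).
\item When $C$ has a center of symmetry, we find all pairs $(C,M)$ that meet this condition (Theorem~\ref{thm:class}). For the cube they are exactly the weakly diagonally dominant $M$, with off-diagonal entries of either sign, whereas \eqref{eq:cdm} allows only diagonal $M$. The list also contains shared speed budgets.
\item On the listed sets $C$, we prove \eqref{eq:lo} for a class of non-quadratic costs (Proposition~\ref{prop:nonquad}). On the cube this class contains all sums of convex functions of $z_i$, $z_i-z_j$ and $z_i+z_j$.
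\item For the listed quadratic problems, we compute the integral in \eqref{eq:lo} and the optimal trajectory between two given endpoints exactly, in $O(n^3)$ arithmetic operations (Proposition~\ref{prop:alg}).
\end{itemize}
Our necessity statements concern the formula \eqref{eq:lo}. They do not rule out formulas of another kind.

Several ingredients have precedents. Myopic policies and pointwise optimal trajectories are familiar for fluid networks \cite{CY,Meyn}. When the two faces in our condition coincide, it becomes the condition (MINSUB) of Burger et al.\ \cite{BGMEC}, under which a gradient flow agrees with a variational regularization (see also \cite{BBCN}). Diagonal dominance already appears there as a sufficient condition. The presence of two endpoints forces us to consider pairs of distinct faces, which is much more restrictive. Our classification uses the theorem of Hanner \cite{Hanner} and Hansen and Lima \cite{HL} on intersections of three balls.

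Section~\ref{sec:an} contains the representation formulas and the classification. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:con} concludes. Three geometric lemmas are proved in the Appendix.

\section{Analytical solutions}\label{sec:an}

Throughout, $C$ is a convex body, that is, a compact convex set with nonempty interior. The function $\ell\colon\R^n\to\R$ is locally Lipschitz, $\Phi\colon\R^n\to\R$ is lower semi-continuous, and $M$ is symmetric positive definite. A trajectory $\eta$ is \emph{feasible} if it is Lipschitz with $\dot\eta\in C$ a.e. Equivalently, $\eta(s')-\eta(s)\in(s'-s)C$ whenever $s\le s'$. The minimum in \eqref{eq:oc} exists by the Arzel\`a-Ascoli theorem.

As in \cite{CDM}, we use \cite[Theorem III.3.17]{BCD}. It applies because the dynamics are bounded and independent of the state and $\ell$ is locally Lipschitz. It states that, for continuous $\Phi$, the value function \eqref{eq:oc} is the unique continuous viscosity solution of \eqref{eq:hj}.

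\subsection{Pointwise optimal trajectories}

We first fix both endpoints. For $t>0$, $x-u\in tC$ and $s\in[0,t]$, define
\[
L(s)=(u+sC)\cap(x-(t-s)C),\qquad m(s)=\min_{z\in L(s)}\ell(z),\qquad S(x,t;u)=\int_0^tm(s)\,ds .
\]
Every feasible trajectory $\eta$ from $u$ to $x$ satisfies $\eta(s)\in L(s)$. Conversely, every point of $L(s)$ is visited at time $s$ by such a trajectory with at most two segments. Thus $m$ is the minimum of the equi-Lipschitz functions $\ell\circ\eta$, and so it is continuous.

We call a feasible trajectory $\gamma$ from $u$ to $x$ \emph{pointwise optimal} if $\ell(\gamma(s))=m(s)$ for all $s\in[0,t]$. We call the pair $(C,\ell)$ \emph{myopic} if such a trajectory exists for all $u,x,t$ as above.

\begin{proposition}\label{prop:lo}
If $(C,\ell)$ is myopic, then \eqref{eq:lo} holds for all $x\in\R^n$, $t>0$ and all lower semi-continuous $\Phi$. The infimum is attained, and a pointwise optimal trajectory from any minimizer $u$ to $x$ is optimal in \eqref{eq:oc}. For continuous $\Phi$, \eqref{eq:lo} gives the unique continuous viscosity solution of \eqref{eq:hj}. Conversely, if \eqref{eq:lo} holds for all $x,t$ and all continuous $\Phi$, then $(C,\ell)$ is myopic.
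\end{proposition}

\begin{proof}
A feasible trajectory from $u$ to $x$ costs at least $\Phi(u)+S(x,t;u)$, and a pointwise optimal one costs exactly this amount. Since \eqref{eq:oc} has a minimizer, the direct statements follow.

For the converse, fix $u,x,t$ and let $\eta_k$ be optimal for the initial cost $k\|\cdot-u\|$. By \eqref{eq:lo},
\[
\int_0^t\ell(\eta_k)\,ds+k\|\eta_k(0)-u\|\le S(x,t;u).
\]
The integrals are bounded, so $\eta_k(0)\to u$. A subsequence converges uniformly to a feasible $\gamma$ from $u$ to $x$ with $\int_0^t\ell(\gamma)\le\int_0^t m$. Since $\ell\circ\gamma\ge m$ and both functions are continuous, they are equal.
\end{proof}

\begin{lemma}\label{lem:stab}
For fixed $C$, the class of running costs $\ell$ for which $(C,\ell)$ is myopic is preserved by:
\begin{enumerate}
\item[(a)] $\ell\mapsto\theta\circ\ell$, with $\theta$ nondecreasing and locally Lipschitz;
\item[(b)] $\ell\mapsto\ell(z_0+\varepsilon\,\cdot)$, with $z_0\in\R^n$ and $\varepsilon>0$;
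\item[(c)] locally uniform convergence to a locally Lipschitz function.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), the map $\eta\mapsto z_0+\varepsilon\eta(\cdot/\varepsilon)$ is a bijection between feasible trajectories on $[0,t]$ and on $[0,\varepsilon t]$. For (c), take a uniformly convergent subsequence of pointwise optimal trajectories $\gamma_k$ for $\ell_k$, and pass to the limit in $\ell_k(\gamma_k(s))\le\ell_k(z)$ for $z\in L(s)$.
\end{proof}

\subsection{Polytopal case}

Let $C$ be a polytope. Faces are nonempty, and $C$ is a face of itself. For a face $F$, let $T_F$ be the linear space parallel to its affine hull $\aff F$. Let $N_F$ be the outer normal cone of $C$ at the points of the relative interior $\ri F$. Since $N_F$ spans $T_F^\perp$, any two faces $F,G$ satisfy
\begin{equation}\label{eq:span}
\operatorname{span}(N_G-N_F)=(T_F\cap T_G)^\perp .
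\end{equation}
Set $A_{F,G}=\aff F\cap\aff G$. If this set is nonempty, let $w_{F,G}(M)$ be its point of least $M$-norm. This is the unique $w\in A_{F,G}$ with $Mw\perp T_F\cap T_G$, and it depends continuously on $M$.

\begin{definition}
The matrix $M$ is \emph{compatible} with the polytope $C$ if $w_{F,G}(M)\in C$ for all faces $F,G$ with $A_{F,G}\ne\emptyset$.
\end{definition}

In this case $w_{F,G}(M)\in F\cap G$, because $C\cap\aff F=F$ for every face.

\begin{proposition}\label{prop:suff}
Let $C$ be a polytope and let $\ell$ be twice continuously differentiable. Assume that $\nabla^2\ell(z)$ is positive definite and compatible with $C$ for every $z$. Then $(C,\ell)$ is myopic. If $\ell$ is quadratic, every pointwise optimal trajectory is piecewise affine with at most $2n+1$ segments.
\end{proposition}

\begin{proof}
Let $\gamma(s)$ be the unique minimizer of $\ell$ on $L(s)$, so that $\gamma(0)=u$ and $\gamma(t)=x$. If $s_k\to s$, each cluster point of $\gamma(s_k)$ lies in $L(s)$ and has cost $m(s)$. Hence $\gamma$ is continuous. We must show that it is feasible.

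For $0<s<t$, let $F(s)$ and $G(s)$ be the smallest faces containing, respectively,
\[
f(s)=\frac{\gamma(s)-u}{s}\qquad\text{and}\qquad g(s)=\frac{x-\gamma(s)}{t-s}.
\]
The normal cone of an intersection of polyhedra is the sum of their normal cones. The optimality condition for $\gamma(s)$ is therefore
\begin{equation}\label{eq:kkt}
\nabla\ell(\gamma(s))\in N_{G(s)}-N_{F(s)} .
\end{equation}
Suppose that two times $s<s'$ give the same pair $(F,G)$. The vector
\[
w=\frac{\gamma(s')-\gamma(s)}{s'-s}=\frac{s'f(s')-sf(s)}{s'-s}=\frac{(t-s)g(s)-(t-s')g(s')}{s'-s}
\]
belongs to $A_{F,G}$. Let $M_{s,s'}$ be the average of $\nabla^2\ell$ over the segment $[\gamma(s),\gamma(s')]$. Then $(s'-s)M_{s,s'}w=\nabla\ell(\gamma(s'))-\nabla\ell(\gamma(s))$, which is orthogonal to $T_F\cap T_G$ by \eqref{eq:span} and \eqref{eq:kkt}. Thus
\begin{equation}\label{eq:slope}
\gamma(s')-\gamma(s)=(s'-s)\,w_{F,G}(M_{s,s'}).
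\end{equation}

Fix $0\le\alpha<\beta\le t$ and $\varepsilon>0$, and let $C_\varepsilon$ be the closed $\varepsilon$-neighborhood of $C$. Let $\sigma$ be the largest $s\in[\alpha,\beta]$ with $\gamma(s)-\gamma(\alpha)\in(s-\alpha)C_\varepsilon$. Assume $\sigma<\beta$. There are finitely many pairs of faces, so some strictly decreasing sequence $s_k\to\sigma$ in $(\sigma,\beta)$ has a constant pair $(F,G)$. As $j,k\to\infty$, the matrices $M_{s_j,s_k}$ tend to the compatible matrix $\nabla^2\ell(\gamma(\sigma))$. By \eqref{eq:slope}, for $k$ large and all $j>k$,
\[
\gamma(s_k)-\gamma(s_j)\in(s_k-s_j)C_\varepsilon .
\]
Letting $j\to\infty$ and using the convexity of $C_\varepsilon$, we get $\gamma(s_k)-\gamma(\alpha)\in(s_k-\alpha)C_\varepsilon$. This contradicts the choice of $\sigma$. Hence $\sigma=\beta$, and letting $\varepsilon\to0$ proves feasibility.

For $s<s'$, feasibility shows that $f(s')$ is a convex combination, with positive weights, of $f(s)$ and a point of $C$. Hence $F(s)\subseteq F(s')$, and likewise $G(s')\subseteq G(s)$. The integer $\dim F(s)-\dim G(s)\in[-n,n]$ is therefore nondecreasing. Its level sets are at most $2n+1$ intervals, on each of which $(F(s),G(s))$ is constant. If $\ell$ is quadratic, \eqref{eq:slope} shows that $\gamma$ is affine on each of them.
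\end{proof}

The bound is attained for $C=[-1,1]^n$, $\ell=\frac12\|\cdot\|^2$, $u=x=(1,2,\dots,n)$ and $t>2n$.

\subsection{General convex case}

We now show that, for quadratic costs, Proposition~\ref{prop:suff} covers every case in which the formula is valid.

\begin{theorem}\label{thm:main}
Let $C\subset\R^n$ be a convex body and $\ell(z)=\frac12\|z-v_0\|_M^2$, with $M$ positive definite and $v_0\in\R^n$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every lower semi-continuous $\Phi$, formula \eqref{eq:lo} gives the value function \eqref{eq:oc}.
\item[(ii)] For every continuous $\Phi$, formula \eqref{eq:lo} gives the viscosity solution of \eqref{eq:hj}.
\item[(iii)] $C$ is a polytope and $M$ is compatible with $C$.
\end{enumerate}
In this case, every optimal trajectory of \eqref{eq:oc} is piecewise affine with at most $2n+1$ segments.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lo}, both (i) and (ii) say that $(C,\ell)$ is myopic. This follows from (iii) by Proposition~\ref{prop:suff}. In that case an optimal trajectory starting at $u$ has total running cost $S(x,t;u)$. It is therefore pointwise optimal, which gives the last assertion.

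Now let $(C,\ell)$ be myopic. By Lemma~\ref{lem:stab}, we may assume $v_0=0$. For $q\in\R^n$ and $z_0=M^{-1}q$, the functions $\varepsilon^{-1}(\ell(z_0+\varepsilon\,\cdot)-\ell(z_0))$ converge locally uniformly to $\ip q\cdot$ as $\varepsilon\to0$. Hence $(C,\ip q\cdot)$ is myopic for every $q$, and $C$ is a polytope by Lemma~\ref{lem:poly} in the Appendix.

Let $F,G$ be faces with $A_{F,G}\neq\emptyset$, and let $w=w_{F,G}(M)$. Choose $z$ with $Mz\in\ri(N_G-N_F)$, and choose $f\in\ri F$ and $g\in\ri G$. Set $u=z-f$, $x=z+g$ and $t=2$. For small $h\ge0$, the point $z_h=z+hw$ satisfies
\[
\frac{z_h-u}{1+h}=\frac{f+hw}{1+h}\in\ri F,\qquad
\frac{x-z_h}{1-h}=\frac{g-hw}{1-h}\in\ri G,\qquad Mz_h\in N_G-N_F .
\]
The first two relations use $w\in A_{F,G}$, and the third uses \eqref{eq:span}. By the optimality condition \eqref{eq:kkt}, $z_h$ is the unique minimizer of $\ell$ on $L(1+h)$. The pointwise optimal trajectory thus has velocity $w$ just after time $1$. Since it is feasible, $w\in C$.
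\end{proof}

\begin{remark}\label{rem:smooth}
The necessity of (iii) extends beyond quadratic costs. Suppose that $(C,\ell)$ is myopic, $\ell$ is twice continuously differentiable, $\nabla\ell(z_0)=0$, and $M=\nabla^2\ell(z_0)$ is positive definite. Lemma~\ref{lem:stab}, applied to $\varepsilon^{-2}(\ell(z_0+\varepsilon\,\cdot)-\ell(z_0))$, shows that $(C,\frac12\|\cdot\|_M^2)$ is myopic. Hence (iii) holds.
\end{remark}

\subsection{Centrally symmetric case}

We now make condition (iii) explicit when $C$ has a center of symmetry. The center need not be the origin, so this case contains all the sets in \eqref{eq:cdm}. Compatibility is invariant under linear changes of coordinates. Moreover, a block diagonal matrix is compatible with a corresponding product of polytopes if and only if each block is compatible with its factor, since faces, affine hulls and nearest points all split.

We begin with the two kinds of factors that will occur. For a box $Q=\prod_i[-b_i,a_i]$ with $a_i+b_i>0$, consider the following condition on $M$:
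\begin{equation}\label{eq:dd}
\text{for every vertex $v$ of $Q$ and every $i$,}\qquad
\begin{cases}(Mv)_i\ge0&\text{if }v_i=a_i,\\ (Mv)_i\le0&\text{if }v_i=-b_i.\end{cases}
\end{equation}
With $M_{ij}^\pm=\max\{\pm M_{ij},0\}$, it amounts to two inequalities per row:
\[
M_{ii}a_i\ge\sum_{j\ne i}(M_{ij}^-a_j+M_{ij}^+b_j),\qquad
M_{ii}b_i\ge\sum_{j\ne i}(M_{ij}^-b_j+M_{ij}^+a_j).
\]
For $Q=[-1,1]^n$, this is the weak diagonal dominance $M_{ii}\ge\sum_{j\neq i}|M_{ij}|$. We write $\Diamond_d=\{v\in\R^d:\|v\|_1\le1\}$ and denote the coordinate vectors by $e_i$.

\begin{lemma}\label{lem:factors}
A positive definite matrix is compatible with $Q$ if and only if it satisfies \eqref{eq:dd}. Every positive definite diagonal matrix is compatible with $\Diamond_d$.
\end{lemma}

\begin{proof}
Let $M$ be compatible with $Q$, and take $F=G$ to be an edge parallel to $e_i$. The minimum of $\|\cdot\|_M^2$ on the line $\aff F$ is attained in $F$. The signs of the derivative at the two endpoints give \eqref{eq:dd}.

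Conversely, assume \eqref{eq:dd}. By convexity, its inequalities hold at every point of the corresponding facets. For a box, each nonempty $A_{F,G}$ is the affine hull of a face $H$. Let $w$ minimize $\|\cdot\|_M$ on $H$, and let $i$ be a coordinate that varies on $H$. If $-b_i<w_i<a_i$, then $(Mw)_i=0$. If $w_i=a_i$, then $(Mw)_i\le0$ by minimality and $(Mw)_i\ge0$ by \eqref{eq:dd}. The case $w_i=-b_i$ is symmetric. Hence $Mw\perp T_H$, and $w_{F,G}(M)=w\in Q$.

Now let $M$ be diagonal, and let $F=\co\{\sigma_ie_i:i\in I\}$ and $G=\co\{\tau_ie_i:i\in I'\}$ be proper faces of $\Diamond_d$, with signs $\sigma_i,\tau_i$. Let $I_\pm=\{i\in I\cap I':\sigma_i=\pm\tau_i\}$. Then $A_{F,G}$ consists of the vectors supported in $I_+\cup I_-$ with
\[
\sum_{i\in I_+}\sigma_iv_i=1,\qquad\sum_{i\in I_-}\sigma_iv_i=0 .
\]
It is nonempty exactly when $I_+\ne\emptyset$, and then
\begin{equation}\label{eq:cross}
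w_{F,G}(M)=\Big(\sum_{i\in I_+}M_{ii}^{-1}\Big)^{-1}\sum_{i\in I_+}M_{ii}^{-1}\sigma_ie_i\in\Diamond_d .
\end{equation}
Finally, $A_{F,\Diamond_d}=A_{F,F}$, and the pair $(\Diamond_d,\Diamond_d)$ gives the point $0$.
\end{proof}

Let $A_1,A_2$ be origin-symmetric polytopes that span linearly independent subspaces. Their \emph{product} is $A_1+A_2$, and their \emph{free sum} is $\co(A_1\cup A_2)$. A \emph{Hanner polytope} is obtained from origin-symmetric segments by iterating these two operations. We use the following theorem of Hanner \cite{Hanner} and Hansen and Lima \cite{HL}.
\begin{quote}
(HHL) The unit ball of a finite-dimensional real normed space is a Hanner polytope if and only if any three pairwise intersecting closed balls have a common point.
\end{quote}

\begin{theorem}\label{thm:class}
Let $C$ be a convex body with a center of symmetry, and let $M$ be positive definite. The conditions of Theorem~\ref{thm:main} hold if and only if, in suitable linear coordinates,
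\begin{equation}\label{eq:normal}
C=\prod_{i=1}^{n_0}[-b_i,a_i]\times\Diamond_{n_1}\times\dots\times\Diamond_{n_r},\qquad
M=\begin{pmatrix}M_0&0\\0&\Lambda\end{pmatrix}.
\end{equation}
Here $n_0,r\ge0$, $n_1,\dots,n_r\ge3$, $a_i,b_i\ge0$ and $a_i+b_i>0$. The $n_0\times n_0$ matrix $M_0$ satisfies \eqref{eq:dd}, and $\Lambda$ is diagonal.
\end{theorem}

The problems \eqref{eq:cdm} belong to the case $r=0$, $M_0=I$.

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:factors}. For necessity, let $M$ be compatible with the polytope $C$.

\emph{Step 1: centering.} Let $c'+B'$ be a face of $C$ with $B'=-B'$. Let $F,G$ be faces of $B'$ with $A_{F,G}\neq\emptyset$, and let $\pi$ be the $M$-orthogonal projection onto $A_{F,G}$. Compatibility for the pairs $(c'+F,c'+G)$ and $(c'-F,c'-G)$ gives $\pi(-c')\in B'$ and $\pi(c')\in B'$. Since $\pi$ is affine, $\pi(0)\in B'$. Thus the restriction of the $M$-inner product to the span of $B'$ is compatible with $B'$.

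\emph{Step 2: the shape of $C$.} Write $C=c+B$ with $B=-B$. By compatibility, two faces meet whenever their affine hulls do. So $B$ is a Hanner polytope by Lemma~\ref{lem:hanner}. Write $B$ as a product of factors, each of which is a segment or a free sum. Each factor is a translate of a face of $C$, so Step~1 applies to it.

A factor that is not a segment is a free sum of at least two polytopes, each of which is a segment or a product. By Lemma~\ref{lem:sum}, each of these products is a parallelogram, and a parallelogram is the free sum of its diagonals. Every factor is therefore a linear image of some $\Diamond_d$. Those with $d\le2$ are products of segments. In suitable coordinates,
\[
B=[-1,1]^{n_0}\times\Diamond_{n_1}\times\dots\times\Diamond_{n_r},\qquad n_1,\dots,n_r\ge3 .
\]

\emph{Step 3: the matrix and the center.} Let $i,j,k$ be distinct coordinates of one factor $\Diamond_{n_p}$. Let $y$ be a vertex of the product of the other factors, with $y=0$ if there are none. For signs $\epsilon,\delta$, consider the faces
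\[
c+y+\co\{\epsilon e_i,e_j,\delta e_k\}\qquad\text{and}\qquad c+y+\co\{\epsilon e_i,-e_j,-\delta e_k\}.
\]
They meet only at $c+y+\epsilon e_i$, and both are parallel to $e_j-\delta e_k$. Compatibility gives $\ip{M(c+y+\epsilon e_i)}{e_j-\delta e_k}=0$. Summing over $\delta$ yields $\ip{M(c+y+\epsilon e_i)}{e_j}=0$. Changing the signs of $\epsilon$ and $y$, we obtain
\[
M_{ij}=0,\qquad (My)_j=0,\qquad (Mc)_j=0 .
\]
The vertices $y$ span the other factors. Hence $M_{jj}$ is the only nonzero entry in row $j$, and $c_j=0$. This proves \eqref{eq:normal}, with $M_0$ compatible with the box. Taking both faces equal to the box shows that it contains $0$, so $a_i,b_i\ge0$. Lemma~\ref{lem:factors} gives \eqref{eq:dd}.
\end{proof}

\subsection{Certain non-quadratic running costs}

Condition \eqref{eq:dd} is linear in the matrix, so it makes sense for the distributional Hessian of a function $\ell_0$. It then prescribes the signs of the distributions $\sum_jv_j\partial_i\partial_j\ell_0$.

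\begin{proposition}\label{prop:nonquad}
Let $C$ be as in \eqref{eq:normal}, and let
\[
\ell(z)=\theta\Big(\ell_0(z_1,\dots,z_{n_0})+\sum_{j>n_0}\ell_j(z_j)\Big).
\]
Assume that $\theta$ is nondecreasing and locally Lipschitz, that $\ell_0$ and the $\ell_j$ are real-valued and convex, and that the distributional Hessian of $\ell_0$ satisfies \eqref{eq:dd}. Then $(C,\ell)$ is myopic, so \eqref{eq:lo} and the other conclusions of Proposition~\ref{prop:lo} hold.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:stab}(a), we may take $\theta$ to be the identity. Mollify $\ell_0$ and each $\ell_j$ with a nonnegative smooth kernel of width $\varepsilon$, and add $\varepsilon\|z\|^2$. Mollification preserves convexity and \eqref{eq:dd}. The identity matrix satisfies \eqref{eq:dd} because $a_i,b_i\ge0$. The resulting Hessian is therefore positive definite and, by Lemma~\ref{lem:factors}, compatible with $C$ at every point. Apply Proposition~\ref{prop:suff}, and let $\varepsilon\to0$ using Lemma~\ref{lem:stab}(c).
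\end{proof}

For example, on $C=[-b,a]^n$ with $a,b>0$, we may take
\[
\ell(z)=\sum_if_i(z_i)+\sum_{i<j}g_{ij}(z_i-z_j)
\]
with arbitrary real-valued convex functions $f_i,g_{ij}$. Indeed, the term $g_{ij}$ contributes $g_{ij}''\cdot(v_i-v_j)$ to row $i$ of \eqref{eq:dd} and its negative to row $j$, and these have the required signs. If $a=b$, convex functions of $z_i+z_j$ may be added for the same reason. A bounded $\theta$ gives saturating, nonconvex costs.

\begin{remark}\label{rem:simplex}
There are also examples without central symmetry. Let $C$ be the simplex $\{v:v_i\ge-b_i,\ \sum_iv_i\le c\}$ with $b_i,c>0$, and let $M$ be diagonal. Each nonempty $A_{F,G}$ is the affine hull of a face. It is defined by $v_i=-b_i$ for $i$ in some set $I$, possibly together with $\sum_i v_i=c$. Without the last equation, the coordinates of $w_{F,G}(M)$ outside $I$ vanish. With it, they are positive and proportional to $M_{ii}^{-1}$. In both cases $w_{F,G}(M)\in C$. The preceding proof then gives \eqref{eq:lo} for every separable convex cost.
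\end{remark}

Although Theorem~\ref{thm:class} excludes most Hanner polytopes, each of them admits a running cost with a kernel in closed form.

\begin{proposition}\label{prop:radial}
Let $C$ be a Hanner polytope, let $|\cdot|$ be the norm with unit ball $C$, and let $\ell(z)=\frac12|z|^2$. Then $(C,\ell)$ is myopic, and for $|x-u|\le t$,
\[
S(x,t;u)=\frac{|u|^3+|x|^3}6-\frac13\max\Big\{\frac{|u|+|x|-t}2,\,0\Big\}^3 .
\]
\end{proposition}

\begin{proof}
On $L(s)$ we have $|z|\ge\rho(s):=\max\{|u|-s,\,|x|-t+s,\,0\}$. If $|u|+|x|\le t$, this bound is attained by moving straight to $0$ at unit speed, waiting, and moving straight to $x$ at unit speed. Otherwise, let $s^*=(t+|u|-|x|)/2\in[0,t]$. The balls with centers $u,x,0$ and radii $s^*,t-s^*,\rho(s^*)$ intersect pairwise, so they have a common point $z^*$ by (HHL). The trajectory that is affine on $[0,s^*]$ and $[s^*,t]$ and passes through $z^*$ is feasible. Its norm is at most $\rho$ by convexity, since $\rho$ is affine on both intervals. Thus $m=\rho^2/2$, and integration gives the formula.
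\end{proof}

By Lemma~\ref{lem:sum}, the free sum of a three-dimensional cube and a segment has no compatible matrix. So a myopic pair with a nonsmooth cost need not have a velocity set of the kind found in Remark~\ref{rem:smooth}.

\section{Efficient algorithms}\label{sec:alg}

In this section, $C$ is a polytope and $\ell=\frac12\|\cdot\|_M^2$ with $M$ compatible with $C$. A nonzero $v_0$ is handled by translating the state.

\subsection{Fixed initial positions}

The following algorithm follows the steepest descent of $\ell$ among the velocities that keep $x$ reachable. It involves no time discretization.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $u,x$ and $t>0$ with $x-u\in tC$. Set $s=0$, $z=u$ and $\hat S=0$. While $s<t$, repeat the following steps.
\begin{enumerate}
\item Let $G$ be the smallest face of $C$ containing $(x-z)/(t-s)$.
\item Let $H$ be the face of $G$ on which $\ip{Mz}\cdot$ is minimal, and let $w$ be the point of $\aff H$ of least $M$-norm.
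\item Let $h$ be the largest number in $[0,t-s]$ such that
\begin{equation}\label{eq:step}
x-z-hw\in(t-s-h)C\qquad\text{and}\qquad\ip{M(z+hw)}{v-w}\ge0\quad\text{for all }v\in G .
\end{equation}
\item Add $\frac h2\|z\|_M^2+\frac{h^2}2\ip{Mz}w+\frac{h^3}6\|w\|_M^2$ to $\hat S$, and replace $(s,z)$ by $(s+h,z+hw)$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
Let $M$ be compatible with the polytope $C$. Algorithm~1 stops after at most $2n+1$ iterations with $\hat S=S(x,t;u)$, and its iterates $(s,z)$ are the nodes of the pointwise optimal trajectory $\gamma$. If $(C,M)$ is given in the form \eqref{eq:normal}, the algorithm can be run with $O(n^3)$ arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
Suppose $z=\gamma(s)$ with $s<t$. Let $[s,s+h^*]$ be the longest interval starting at $s$ on which $\gamma$ is affine, and let $w^*$ be the velocity there. By Proposition~\ref{prop:suff}, the first assertion follows if the iteration returns $w=w^*$ and $h=h^*$.

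For $0<h\le t-s$, set $L'(h)=(z+hC)\cap(x-(t-s-h)C)$. Then $\gamma(s+h)\in L'(h)\subseteq L(s+h)$, so $\gamma(s+h)$ is the minimizer of $\ell$ on $L'(h)$. Also $L'(h)\subseteq z+hG$, because $G$ is a face containing $(x-z)/(t-s)$. In particular $w^*\in G$.

Let $0<h<h^*$. We have $x-z\in(t-s)\ri G$ and $x-z-h^*w^*\in(t-s-h^*)G$. Taking a convex combination gives $x-z-hw^*\in(t-s-h)\ri G$. Hence $z+hv\in L'(h)$ for all $v\in G$ near $w^*$, and minimality yields
\[
\ip{M(z+hw^*)}{v-w^*}\ge0\qquad\text{for all }v\in G .
\]
Letting $h\to0$ shows that $w^*\in H$. For $v\in H$, the inequality then reads $\ip{Mw^*}{v-w^*}\ge0$, so $w^*$ is the point of $H$ of least $M$-norm. Compatibility gives $w\in H$, and thus $w=w^*$. Moreover, \eqref{eq:step} holds on $[0,h^*]$.

Conversely, the numbers $h$ satisfying \eqref{eq:step} form an interval. For each positive $h$ in it, $z+hw$ lies in $L'(h)$ and minimizes $\ell$ on $z+hG$, so it equals $\gamma(s+h)$. The interval is therefore exactly $[0,h^*]$.

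We now count operations for \eqref{eq:normal}. The faces $G,H$, the velocity $w$ and the conditions \eqref{eq:step} all split over the factors. On a factor $\Diamond_d$, the faces are found by inspecting $2d$ vertices, and $w$ is either zero or given by \eqref{eq:cross}. The conditions \eqref{eq:step} consist of at most $2d$ affine inequalities in $h$ and one convex piecewise affine inequality with at most $d$ kinks. This costs $O(d^2)$ per iteration.

On the box, the coordinates that vary on $H$ form the set
\[
J=\{i:\ -b_i(t-s)<x_i-z_i<a_i(t-s),\ (Mz)_i=0\}.
\]
The other box coordinates of $w$ equal $a_i$ or $-b_i$, and $w_J$ solves the linear system $(Mw)_J=0$ with matrix $M_{JJ}$. For $i\in J$, the equality $(Mz)_i=0$ persists at the next iterate. So $i$ leaves $J$ only when it becomes constant on $G$. This is permanent, since $G$ decreases. Each index thus enters and leaves $J$ at most once. We can therefore maintain $M_{JJ}^{-1}$ by at most $2n$ Schur complement updates, each costing $O(n^2)$. The remaining work is $O(n^2)$ per iteration, for a total of $O(n^3)$.
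\end{proof}

As an example, take $C=[-1,1]^2$, $M=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, $u=(4,1)$, $x=0$ and $t=5$. The algorithm returns the velocities $(-1,1)$, $(-1,-\frac12)$ and $(0,0)$, with durations $\frac23$, $\frac{10}3$ and $1$, and the value $S=146/9$. The second agent first moves away from its target and then returns at half speed. In the separable case \eqref{eq:cdm}, each scalar component either rests or moves at full speed.

\subsection{Convex and certain nonconvex initial costs}

The function $S(x,t;\cdot)$ is convex on $x-tC$, because the constraints defining $m(s)$ are jointly convex in $(u,z)$. For convex $\Phi$, \eqref{eq:lo} is therefore a convex program in $n$ variables. In the case \eqref{eq:normal}, its objective is evaluated exactly with $O(n^3)$ operations and one call to $\Phi$. If $\Phi=\min_{j\le k}\Phi_j$ with each $\Phi_j$ convex, exchanging the two minima gives $k$ independent programs of this type. This is the min-plus technique \cite{McE}, used in the same way in \cite{CDM}.

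\section{Conclusion}\label{sec:con}

We have extended the Lax-Oleinik-type formula of \cite{CDM} to certain problems coupled through the running cost or the velocity constraint. For positive definite quadratic costs, the validity of \eqref{eq:lo} is equivalent to a finite condition on pairs of faces. For centrally symmetric velocity sets, we solved this condition completely and obtained an exact algorithm for the kernel with cubic complexity. Without central symmetry, Theorem~\ref{thm:main} still decides each case, and Remark~\ref{rem:simplex} shows that further examples exist. We do not give an explicit list in that setting.

\begin{thebibliography}{99}
\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.
\bibitem{BBCN} L. Bungert, M. Burger, A. Chambolle, M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, \emph{Anal. PDE} 14 (2021), arXiv:1901.06979.
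\bibitem{BGMEC} M. Burger, G. Gilboa, M. Moeller, L. Eckardt, D. Cremers, Spectral decompositions using one-homogeneous functionals, \emph{SIAM J. Imaging Sci.} 9 (2016), arXiv:1601.02912.
\bibitem{CY} H. Chen, D. D. Yao, Dynamic scheduling of a multiclass fluid network, \emph{Oper. Res.} 41 (1993), 1104--1115.
\bibitem{CDM} P. Chen, J. Darbon, T. Meng, Lax-Oleinik-type formulas and efficient algorithms for certain high-dimensional optimal control problems, arXiv:2109.14849.
\bibitem{DO} J. Darbon, S. Osher, Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere, \emph{Res. Math. Sci.} 3 (2016), article 19.
\bibitem{Hanner} O. Hanner, Intersections of translates of convex bodies, \emph{Math. Scand.} 4 (1956), 65--87.
\bibitem{HL} A. B. Hansen, \AA. Lima, The structure of finite dimensional Banach spaces with the 3.2. intersection property, \emph{Acta Math.} 146 (1981), 1--23.
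\bibitem{KY} Y. Kim, I. Yang, On representation formulas for optimal control: a Lagrangian perspective, arXiv:2204.02050.
\bibitem{LT} D. Lee, C. J. Tomlin, A computationally efficient Hamilton-Jacobi-based formula for state-constrained optimal control problems, arXiv:2106.13440.
\bibitem{McE} W. M. McEneaney, \emph{Max-Plus Methods for Nonlinear Control and Estimation}, Birkh\"auser, 2006.
\bibitem{Meyn} S. P. Meyn, Sequencing and routing in multiclass queueing networks. Part II: Workload relaxations, \emph{SIAM J. Control Optim.} 42 (2003), 178--217.
\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn-Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\end{thebibliography}

\appendix
\section{Some geometric lemmas}

A boundary point of a convex body is \emph{smooth} if it has a unique supporting hyperplane. Smooth points are dense in the boundary \cite[Section 2.2]{Sch}. At a smooth point, every direction pointing strictly into the supporting half-space enters the body.

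\begin{lemma}\label{lem:poly}
Let $C$ be a convex body. If $(C,\ip q\cdot)$ is myopic for every $q\in\R^n$, then $C$ is a polytope.
\end{lemma}

\begin{proof}
Fix an interior point $c$ of $C$. Let $y$ be a smooth boundary point with supporting hyperplane $\{\phi=0\}$, where $\phi$ is affine, $\phi\ge0$ on $C$ and $\phi(c)=1$. For $q\ne0$, let $C_-$ and $C_+$ be the sets of minimizers and maximizers of $\ip q\cdot$ on $C$. We claim that
\begin{equation}\label{eq:meets}
C\cap\{\phi=0\}\ \text{ meets }\ C_-\cup C_+ .
\end{equation}

Otherwise, $\alpha_\pm=\min_{C_\pm}\phi>0$. Let these minima be attained at $v_\pm$. For $\varepsilon>0$, set $u=0$, $t=1$, $x=y+\varepsilon(c-y)$ and $s_\pm=2\varepsilon/(3\alpha_\pm)$. Then
\[
\frac{x-s_\pm v_\pm}{1-s_\pm}=y+\frac{\varepsilon}{1-s_\pm}\Big(c-y-\frac2{3\alpha_\pm}(v_\pm-y)\Big).
\]
The vector in parentheses does not depend on $\varepsilon$, and $\phi$ increases along it at rate $1/3$. For small $\varepsilon$, both points therefore lie in $C$, and $s_-+s_+<1$. Hence $s_-v_-\in L(s_-)$ and $x-s_+v_+\in L(1-s_+)$. These two points minimize $\ip q\cdot$ on the larger sets $s_-C$ and $x-s_+C$, respectively. A pointwise optimal trajectory $\gamma$ must then satisfy
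\[
\gamma(s_-)\in s_-C_-,\qquad x-\gamma(1-s_+)\in s_+C_+ .
\]
By feasibility, $x\in s_-C_-+s_+C_++(1-s_--s_+)C$. This gives
\[
\varepsilon=\phi(x)\ge s_-\alpha_-+s_+\alpha_+=4\varepsilon/3,
\]
a contradiction. So \eqref{eq:meets} holds.

Suppose that there are infinitely many distinct supporting hyperplanes $\Pi_k$ at smooth points. By the Blaschke selection theorem, we may assume that $C\cap\Pi_k$ converges to a compact convex set $P\subseteq\partial C$. By \eqref{eq:meets} and compactness, $P$ meets $C_-\cup C_+$ for every $q\ne0$.

If $\dim P\le n-2$, some nonzero linear function is constant on $P\cup\{c\}$. Its value there is neither its minimum nor its maximum on $C$, which is impossible. So $\dim P=n-1$. Near a point of $\ri P$, the body $C$ then coincides with a half-space bounded by $\aff P$. For large $k$, the set $C\cap\Pi_k$ has a point in this neighborhood, so $\Pi_k=\aff P$. This is again impossible.

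Thus finitely many supporting hyperplanes cover the smooth points, and hence all of $\partial C$. It follows that $C$ is the intersection of the corresponding half-spaces.
\end{proof}

In the next proof, the passage from the separation of faces to the intersection of three balls goes back to Hanner \cite{Hanner}. We include it for completeness.

\begin{lemma}\label{lem:hanner}
Let $B=-B$ be a full-dimensional polytope in which two faces meet whenever their affine hulls meet. Then $B$ is a Hanner polytope.
\end{lemma}

\begin{proof}
We first show that, for disjoint faces $F,G$, there is a linear function $\lambda$ with
\begin{equation}\label{eq:sep}
-1\le\lambda\le1\text{ on }B,\qquad\lambda=1\text{ on }F,\qquad\lambda=-1\text{ on }G .
\end{equation}
We may enlarge $(F,G)$ to a maximal pair of disjoint faces. Their affine hulls are disjoint, so some affine function $\phi$ equals $0$ on $F$ and $1$ on $G$. Let $F'$ be a face that has $F$ as a facet. By maximality, $F'$ meets $G$. Since $\phi$ vanishes on a facet of $F'$ and is positive at one point of $F'$, we have $\phi\ge0$ on $F'$. Modulo $T_F$, these faces $F'$ generate the extreme rays of the tangent cone of $B$ along $F$. Hence $\phi\ge0$ on $B$. Exchanging the roles of $F$ and $G$ gives $\phi\le1$ on $B$. The function $\lambda=1-2\phi$ maps the symmetric set $B$ onto $[-1,1]$, so $\lambda(0)=0$. This proves \eqref{eq:sep}.

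Let $|\cdot|$ be the norm with unit ball $B$. Given $x,y$, choose $z$ of largest norm subject to
\[
|x|=|z|+|x-z|,\qquad|y|=|z|+|y-z| .
\]
These equations define a compact set containing $0$. We claim that $|x-y|=|x-z|+|y-z|$. This is clear if $z\in\{x,y\}$. Otherwise, let $F$ and $G$ be the smallest faces containing $(x-z)/|x-z|$ and $(y-z)/|y-z|$. If $v\in F\cap G$, then for small $\varepsilon>0$,
\[
|x-z-\varepsilon v|=|x-z|-\varepsilon,\qquad|y-z-\varepsilon v|=|y-z|-\varepsilon .
\]
The triangle inequality forces $|z+\varepsilon v|=|z|+\varepsilon$, which contradicts the choice of $z$. So $F$ and $G$ are disjoint. By \eqref{eq:sep}, $|x-y|\ge\lambda(x-y)=|x-z|+|y-z|$, and the claim follows.

Now take three pairwise intersecting balls with centers $c_i$ and radii $r_i$. After a translation, the claim provides a point $z$ whose distances $d_i=|z-c_i|$ satisfy
\[
d_i+d_j=|c_i-c_j|\le r_i+r_j\qquad(i\ne j).
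\]
If $d_i\le r_i$ for all $i$, then $z$ lies in all three balls. If, say, $d_1>r_1$, move $z$ toward $c_1$ by the distance $d_1-r_1$. The new point lies in all three balls. We conclude by (HHL).
\end{proof}

\begin{lemma}\label{lem:sum}
Let $A_1,A_2,E$ be origin-symmetric polytopes of positive dimension that span linearly independent subspaces. If some inner product is compatible with $B=\co((A_1+A_2)\cup E)$, then $A_1$ and $A_2$ are segments.
\end{lemma}

\begin{proof}
In this proof, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to the compatible inner product. Fix vertices $k$ of $A_2$ and $e$ of $E$. For a proper face $H$ of $A_1$, let $h$ be the unique point of $H$ that minimizes $\|h+k\|$. The sets
\[
F=\co((H+A_2)\cup\{e\}),\qquad G=\co((A_1+k)\cup\{-e\})
\]
are faces of $B$, since each is the convex hull of proper faces of the two summands. Their intersection is $H+k$. By compatibility, the point of least norm in $A_{F,G}$ lies in $H+k$, so it equals $h+k$. Hence $h+k\perp T_F\cap T_G$.

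The space $T_F\cap T_G$ contains $T_H$. It also contains the vector
\[
e+k-h=e-(h-k)=(k-h)-(-e),
\]
because $e,h-k\in F$ and $k-h,-e\in G$. Thus $\ip{h+k}{e+k-h}=0$. The same holds with $-e$ in place of $e$, and $h$ does not change. Adding the two identities, we conclude that
\begin{equation}\label{eq:equal}
\|h\|=\|k\|\qquad\text{and}\qquad h+k\perp T_H .
\end{equation}
In particular, all vertices of $A_1$ have norm $\|k\|$.

Assume $\dim A_1\ge2$, so that the edges of $A_1$ are proper faces. Let $h_0$ minimize $\|h_0+k\|$ among the vertices of $A_1$, and let $H$ be an edge containing $h_0$. By \eqref{eq:equal} and the strict convexity of $\|\cdot\|^2$, the associated point $h$ is an endpoint of $H$. The choice of $h_0$ and the uniqueness of $h$ give $h=h_0$. Thus $h_0+k$ is orthogonal to every edge at $h_0$. These edges span the linear hull of $A_1$, so $\ip{h_0+k}{h_0}=0$. Therefore
\[
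\|h_0+k\|^2=2\ip{h_0+k}{h_0}+\|k\|^2-\|h_0\|^2=0,
\]
which contradicts the independence of the subspaces. Hence $A_1$ is a segment, and by symmetry so is $A_2$.
\end{proof}

\end{document}
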